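# Approximate Counting Techniques Using Fast Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized approximation scheme for the number of proper $k$-colorings of an $n$-vertex graph of maximum degree $\Delta$. For fixed $k$, $\Delta$ and accuracy, it runs in time $O(n^{1.791})$ when $k\ge 5.5\Delta$, in time $O(n^{1.923})$ when $k\ge3\Delta$, and in time $O(n^{1.9998})$ for all $k>2\Delta$. Previously, Chen, Chen, Liu and Zhang obtained time $n^{2-\delta}$ for $k>65\Delta$, with $\delta$ depending on $k$ and $\Delta$. Our exponents are absolute constants. They hold for every pairwise spin system that satisfies the analogous condition, with any number of spins and with hard constraints allowed. The main tool is a new reduction from counting to sampling. It uses fast matrix multiplication to obtain from $s$ samples the accuracy that ordinarily takes as many as $s^3$.

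## 1 Introduction

Jerrum, Valiant and Vazirani [13] showed how to turn a sampler into a fully polynomial randomized approximation scheme (fpras). This is an algorithm that counts to within a factor $1\pm\epsilon$ with probability at least $3/4$. Jerrum [12] applied their reduction to $k$-colorings with $k>2\Delta$. Huber [11] lowered the number of samples to $O(n^2/\epsilon^2)$, and simulated annealing [21] lowered it to $\tilde O(n/\epsilon^2)$. That many samples are necessary when they are used in the standard way [14]. So a coloring can be sampled in nearly linear time, while these methods need quadratic time to count.

Anand, Feng, Freifeld, Guo and Wang [2] asked when quadratic time can be beaten. They beat it on planar graphs of quadratic growth, and for the hard-core model when the fugacity is polynomially smaller than $1/\Delta$. Chen, Chen, Liu and Zhang [6] used exact local samplers to obtain time $n^{2-\delta}$ for several models, including colorings with $k>65\Delta$. Liu, Wang, Yin and Zhou [15] extended the hard-core result to the whole uniqueness regime. In [6] and [15] the saving $\delta$ depends on the degree. For the hard-core and Ising models, where [6] makes it explicit, the guarantee is of order $1/\log\Delta$.

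We obtain a saving that depends on neither the degree nor the number of colors, throughout the range studied by Jerrum and Huber. Let $\omega<2.372$ be the exponent of matrix multiplication [1].

**Theorem 1** *Fix $\Delta$ and $k>2\Delta$. There is a fpras for the number of $k$-colorings of a graph of maximum degree $\Delta$ with running time $O(n(n/\epsilon^2)^\tau)$, where $\tau=0.9998$. If $k\ge3\Delta$ we may take $\tau=0.923$. If $k\ge5.5\Delta$ we may take any $\tau>\omega/3$, such as $\tau=0.791$.*

With the bound $\omega\le9/4$ of the recent preprint [18], the last running time becomes $O(n^{7/4+\eta}\epsilon^{-3/2-\eta})$ for every $\eta>0$. In that range the algorithm draws only about $(n/\epsilon^2)^{1/3}$ samples of the whole graph.

Theorem 1 is a special case of a result on general spin systems. Give each vertex $v$ a distribution $b_v$ on $k$ spins, and each edge $uv$ a *conflict function* $H_{uv}(c,d)=H_{vu}(d,c)\in[0,1]$. The partition function is
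$$Z=\sum_Y\prod_v b_v(Y_v)\prod_{uv}\bigl(1-H_{uv}(Y_u,Y_v)\bigr).$$
Every pairwise system with nonnegative weights can be scaled into this form. Let $\beta_{uv}$ be the largest expected conflict on $uv$ when either endpoint has a fixed spin and the other is drawn from its distribution. The system has *load* at most $\gamma$ if $\sum_{u}\beta_{uv}\le\gamma$ for every $v$. Colorings have load $\Delta/k$.

**Theorem 2** *Fix $\Delta$, $k$ and $0<\gamma<1/2$, and put*
$$\alpha=\frac\gamma{1-\gamma},\qquad \kappa=\min\{\alpha,\,0.99^{1/3}\},\qquad \Lambda=\frac{2\alpha^2(3+2\alpha)e^{2\alpha}}{(1-\sqrt2\gamma)^2}.$$
*Let $\theta\in(0,1]$ satisfy $\kappa^{2(1-\theta)}\Lambda^\theta\le1$, and let*
$$\tau>\frac{\omega}{\omega+\theta(3-\omega)}.\tag{1}$$
*For systems with $k$ spins, maximum degree $\Delta$ and load at most $\gamma$, there is a fpras for $Z$ with running time $O(n(n/\epsilon^2)^\tau)$. We may always take $\tau=0.9998$. We may take $\tau=0.923$ if $\gamma\le1/3$, and any $\tau>\omega/3$ if $\gamma\le2/11$.*

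These results are weaker than earlier ones in some respects. The hidden constants are large and depend on $\Delta$, $k$, $\gamma$ and $\tau$. For small $\Delta$, or $k$ far larger than $\Delta$, methods whose exponents depend on the degree can be faster. We also do not reach the range $k\ge(1+\delta)\Delta$, where optimal mixing is now known for large $\Delta$ [4]. We charge unit cost for arithmetic, $\exp$, $\ln$, and drawing a uniform real.

The idea is as follows. A recursion expresses $\ln Z$ through quantities indexed by walks in the graph. We write each such quantity in terms of means of products $f(A,X)g(B,X)$, where $A$ and $B$ are two parts of the walk and $X$ is a sample. A single matrix product, costing $s^\omega$, then estimates $s^2$ quantities from $s$ samples. The errors are correlated, because the samples are shared. We arrange for them to enter the answer with uncorrelated random coefficients, so that the variance falls to $1/s^3$.

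Several ingredients have earlier sources. The random coefficients are a form of Smolyak's sparse grids [20] and multi-index Monte Carlo [9]. Williams [24] used matrix multiplication to count solutions of pairwise constraints exactly. Correcting a local prediction by rare recursive calls also appears in [15]. Our recursion follows [23, 17, 7, 16], and the dummy color white comes from Huber's second sampler [11].

Section 2 describes the models. Section 3 states the general reduction, and Sections 4 and 5 prove it. Section 6 checks its hypotheses for spin systems, and Section 7 proves Theorems 1 and 2.

## 2 Models

### 2.1 Colorings and the Potts Model.

For colorings, take $b_v$ uniform and $H_{uv}(c,d)=1[c=d]$. The number of colorings is $k^nZ$. Other examples include the following.

- List colorings with lists of size at least $k'$ have load at most $\Delta/k'$.
- The antiferromagnetic Potts model, with weight $1-t$ for a monochromatic edge, has load at most $t\Delta/k$.
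- Homomorphisms to a $k$-vertex graph of minimum degree $k-m$ have load at most $m\Delta/k$.

### 2.2 White Spins and Deleted Vertices.

Add a spin $0$, called white, which conflicts with nothing. For $z\in[0,1]$, replace $b_v$ by the distribution that is white with probability $1-z$ and is otherwise drawn from $b_v$. The numbers $\beta_{uv}$ remain upper bounds. The partition function $Z(z)$ satisfies $Z(0)=1$ and $Z(1)=Z$. Until Section 7, $z$ is fixed and $b_v$ denotes the new distribution.

An *instance* $I$ is a set $S$ of deleted vertices, together with a spin $s_{vu}$ on each edge from $v\in S$ to $u\notin S$. Its partition function $Z(I)$ is that of the remaining graph, with an extra factor $1-H_{vu}(s_{vu},Y_u)$ for each such edge. Let $I[u\leftarrow d]$ be obtained by deleting $u$ and putting spin $d$ on all its edges to the remaining vertices. Write
$$a_d=a_d(I,u)=\frac{Z(I[u\leftarrow d])}{Z(I[u\leftarrow0])}\le1.$$
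Whatever spins surround $u$, the weights of the spins at $u$ sum to at least $1-\gamma$. Hence
$$(1-\gamma)Z(I[u\leftarrow0])\le Z(I)\le Z(I[u\leftarrow0]),\tag{2}$$
and every $Z(I)$ is positive. The marginal distribution of $u$ is
$$p(d)=\frac{b_u^I(d)a_d}{\sum_{d'}b_u^I(d')a_{d'}},\qquad b_u^I(d)=b_u(d)\prod_{v\in S,\ v\sim u}\bigl(1-H_{vu}(s_{vu},d)\bigr).\tag{3}$$
Put $\bar r_{uv}=\beta_{uv}/(1-\gamma)$, so that $\sum_u\bar r_{uv}\le\alpha<1$.

**Lemma 1** *Suppose $s_{vu}$ is white. Let $q(c)=\sum_dp(d)H_{vu}(c,d)$. Changing $s_{vu}$ to $c$ multiplies $Z(I)$ by $1-q(c)$, and*
$$\frac{p(d)}{1-q(c)}\le\frac{b_u(d)a_d}{1-\gamma},\qquad \frac{q(c)}{1-q(c)}\le\bar r_{uv}.$$
*Changing any number of white edges at one deleted vertex multiplies $Z(I)$ by at least $e^{-\alpha}$.*

**Proof.** The first claim is immediate. If $I'$ is the changed instance, then $p(d)/(1-q(c))=b_u^I(d)a_dZ(I[u\leftarrow0])/Z(I')$. Apply (2) to $I'$ to get the first inequality. Multiply by $H_{vu}(c,d)$ and sum over $d$ to get the second. Finally, $\prod_u(1+\bar r_{uv})\le e^\alpha$. □

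**Lemma 2** *The Gibbs distribution can be sampled within total variation distance $\rho$ in time $O(n\log(n/\rho))$. Each $a_d(I,u)$ can be computed deterministically, to any fixed accuracy, from a neighborhood of $u$ of constant radius.*

**Proof.** Fix the spins of all neighbors of $u$, and change that of $v$ from $c$ to $c'$. Let $q\ge q'$ be the two corresponding numbers from Lemma 1. The two conditional laws of $u$ have overlap at least $(1-q-q')/(1-q')$, so their distance is at most $\bar r_{uv}$. Thus the influence matrix has row and column sums at most $\alpha$.

By path coupling [5], each heat bath step contracts the expected Hamming distance by $1-(1-\alpha)/n$. This gives the sampler. By Dobrushin's comparison theorem [8, Chapter 8], discarding everything beyond distance $R$ changes the joint law of the neighbors of $u$ in $I[u\leftarrow0]$ by $O(\alpha^R)$. The number $a_d$ is the mean of $\prod_v(1-H_{uv}(d,Y_v))$ under this law. □

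## 3 Recursions on Walks

### 3.1 The Framework.

Fix positive constants $C\ge2$, $\kappa<1$, $\lambda$ and $\mu\ge1$. We are given $N$ *items* and a nonnegative matrix $P$ indexed by them. Its row sums are at most $1$, its nonzero entries are at least $1/C$, and every power of $P$ has column sums at most $C$.

A *walk* of length $\ell$ is a sequence $\sigma=(y_0,\dots,y_\ell)$ with $P(\sigma)=\prod_tP(y_{t-1},y_t)>0$. If the walk $i$ starts where $\sigma$ ends, $\sigma i$ is their concatenation. A computation is *quick* if its expected time is polynomial in the length of the walk involved.

A finite, quickly recognizable set of walks, closed under taking prefixes, is the set of *states*. States of length $0$ are *roots*. The *children* of a state are the states that extend it by one step. Each state has a real value $x_\sigma$. We assume three conditions.

**(A)** We have $x_\sigma=\Phi_\sigma(\text{values of its children})$, where $\Phi_\sigma$ is an expression of size at most $C$ in arithmetic operations, $\exp$ and $\ln$. It is defined, holomorphic and bounded by $C$ on the polydisc of radius $1/C$ about the true values. We can find $\Phi_\sigma$, and approximate $x_\sigma$ to any fixed accuracy, quickly and deterministically.

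**(B)** Let $J(\sigma,i)$ be the product of the partial derivatives, at the true values, along the chain of states from $\sigma$ to $\sigma i$. Summing over the extensions $i$ of length $\ell$,
$$\sum_i|J(\sigma,i)|\le C\kappa^\ell,\qquad\sum_i\frac{J(\sigma,i)^2}{P(i)}\le C\lambda^\ell.$$

**(C)** There is a random object $X$ that can be sampled within distance $\rho$ in time $O(N\log(N/\rho))$. There are quick procedures $f,g_1,g_2$, which take a walk and $X$ and may use private coins. Whenever a state $\sigma$ of length $\ell$ is written as $AB$, with both parts of positive length, the variables $G_t=f(A,X)g_t(B,X)$ have positive means and
$$x_\sigma=\ln\frac{E[G_1]}{E[G_2]},\qquad E[G_t^2]\le C\mu^\ell E[G_t]^2.$$

**Theorem 3** *Assume (A), (B) and (C). Let $\theta\in(0,1]$ satisfy $\kappa^{2(1-\theta)}(\lambda\mu)^\theta\le1$, and let $\tau$ satisfy (1). Then for $0<\epsilon<1$ the sum of the values of the roots can be estimated within $\pm\epsilon$, with probability at least $3/4$, in time $O(N(N/\epsilon^2)^\tau)$.*

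### 3.2 Local Expansions.

The *$\ell$-fold formula* of $\sigma$ is obtained by composing the formulas $\Phi$. It gives $x_\sigma$ in terms of the values $\ell$ steps below $\sigma$.

**Lemma 3** *There are constants $\ell_0$ and $r_0>0$ such that every $\ell_0$-fold formula is $\frac12$-Lipschitz, in the maximum norm, on the polydisc of radius $r_0$ about the true values. Each $x_\sigma$ can be computed deterministically within $\pm\rho$ in time polynomial in $1/\rho$ and the length of $\sigma$.*

**Proof.** Take $C\kappa^{\ell_0}\le1/4$. The $\ell_0$-fold formula has boundedly many variables and is bounded on a polydisc of constant radius. Its gradient has $\ell_1$ norm at most $1/4$ at the center. Cauchy's estimates give $r_0$. For the second claim, start from approximations of accuracy $r_0$ at depth $\ell_0\lceil\log_2(1/\rho)\rceil$ below $\sigma$, and apply the formulas. □

Put $M=N/\epsilon$. By decreasing $\epsilon$ by a constant factor, we may assume that $M$ is large. Let
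$$w=\lceil(\ln M)^{1/3}\rceil,\qquad D=C^w,\qquad\delta=e^{-w^2}.$$
Any factor $e^{O(w^2\log w)}$ is $M^{o(1)}$. A *move* is a walk of length $w$. At most $D$ moves start at any item, and each move $i$ has $P(i)\ge1/D$.

**Lemma 4** *There are a scale $\rho\le1$ with $1/\rho=e^{O(w^2)}$, and numbers $\hat x_\sigma$, such that the errors $e_\sigma=(x_\sigma-\hat x_\sigma)/\rho$ lie in $[-1,1]$ and*
$$e_\sigma=\sum_{d\ge0}\ \sum_{\text{moves }i_1,\dots,i_d}K_\sigma(i_1,\dots,i_d)\,e_{\sigma i_1}\cdots e_{\sigma i_d}.\tag{4}$$
*The coefficients satisfy $|K_\sigma(\emptyset)|\le\delta$, $|K_\sigma(i)-J(\sigma,i)|\le\delta$, and $|K_\sigma(i_1,\dots,i_d)|\le\delta^d$ for $d\ge2$. Computing $\hat x_\sigma$ or a coefficient takes time $e^{O(w^2+d)}$ times a polynomial in the length of $\sigma$.*

**Proof.** Each $\Phi$ is $O(1)$-Lipschitz on half of its polydisc. So the $w$-fold formula $\Psi$ of $\sigma$ is holomorphic and bounded by $C$ on a polydisc of radius $2r$, where $r\le 1$ and $1/r=e^{O(w)}$. Put $\rho=(\delta r)^2/C$. Use Lemma 3 to define all $\hat x$ with accuracy $e^{-C'w^2}$, for a large constant $C'$.

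Expand $\Psi$ in a Taylor series about $\hat x$, and assign each monomial to its sorted tuple of indices. This gives (4). By Cauchy's estimates, a coefficient with $d\ge2$ is at most $\rho^{d-1}Cr^{-d}\le\delta^d$ in absolute value. The constant term is $(\Psi(\hat x)-\hat x_\sigma)/\rho$ and the linear terms are $\nabla\Psi(\hat x)$, so their bounds hold when $C'$ is large.

To compute the coefficient of a monomial, evaluate $\Psi$ on power series, keeping only the at most $2^d$ monomials that divide it. □

Put $\bar\kappa=2C\kappa^w$ and $\bar\lambda=4C\lambda^w$. Since $\delta$ is smaller than any fixed exponential in $w$, condition (B) and Lemma 4 give, for every $d\ge0$,
$$\sum_{i_1,\dots,i_d}|K_\sigma(i_1,\dots,i_d)|\le\bar\kappa^d,\qquad\sum_{i_1,\dots,i_d}\frac{K_\sigma(i_1,\dots,i_d)^2}{P(i_1)\cdots P(i_d)}\le\bar\lambda^d.\tag{5}$$

## 4 The Sparse Expansion

Iterating (4) writes $e_\sigma$ as a sum over ordered rooted trees. We now split this sum into sparse random pieces.

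Identify a node of an ordered tree with its address, the sequence of child numbers leading to it. For each non-root address $v$ and each move $i$, draw an independent uniform $U_{v,i}\in[0,1]$. Let $L=\lceil\log_2D\rceil$ and $p_l(i)=\min\{1,2^lP(i)\}$. For $0\le l\le L$ define
$$\xi_v^l(i)=\frac{1[U_{v,i}\le p_l(i)]}{p_l(i)}-\frac{1[U_{v,i}\le p_{l-1}(i)]}{p_{l-1}(i)},$$
omitting the second term when $l=0$. Since $p_L=1$, we have $\sum_l\xi_v^l(i)=1$. Direct calculation shows that $\xi=\xi_v^l(i)$ satisfies
$$E[\xi]=1[l=0],\qquad E|\xi|\le2,\qquad E[\xi^2]\le\frac{2^{-l}}{P(i)},\qquad\Pr(\xi\ne0)\le2^lP(i).\tag{6}$$
For the third bound, note that $E[\xi^2]=1/p_{l-1}-1/p_l$ when $l\ge1$.

Fix an integer $h>L$ and put $s=2^h$. A *plan* $\pi$ is a finite ordered rooted tree with a level $l_v\in\{0,\dots,L\}$ at each non-root node. The *height* of a node is the sum of the levels on its path from the root, including its own. Nodes of height at least $2h$ must be leaves, and are called *cut*. We write $j$ for the number of edges of a plan. There are at most $(4L+4)^j$ plans with $j$ edges.

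An *embedding* $\phi$ of $\pi$ assigns a root state to the root. To each other node $v$ it assigns a move $i_v$, starting at the item where the parent ends. Let $\sigma_v$ be the resulting walk from the root to $v$. Define
$$P(\phi)=\prod_vP(i_v),\qquad\xi(\phi)=\prod_v\xi_v^{l_v}(i_v),\qquad K(\phi)=\prod_{v\text{ not cut}}K_{\sigma_v}(\text{moves of the children of }v).$$
If some $\sigma_v$ is not a state, put $K(\phi)=0$. Let
$$T_\pi=\sum_\phi\xi(\phi)K(\phi)\prod_{v\text{ cut}}e_{\sigma_v},\qquad W_\pi=\sum_\phi|\xi(\phi)K(\phi)|.$$
Then $|T_\pi|\le W_\pi$. Applying (5) from the leaves upward gives
$$E[W_\pi]\le N(2\bar\kappa)^j,\qquad\sum_\phi\frac{K(\phi)^2}{P(\phi)}\le N\bar\lambda^j.\tag{7}$$

**Lemma 5** *With probability one, $\sum_{\text{roots }y}e_y=\sum_\pi T_\pi$.*

**Proof.** Iterate (4) until the states run out, and insert $1=\sum_l\xi_v^l(i_v)$ at every non-root node. The expected sum of the absolute values of all terms is at most $N\sum_j((8L+8)\bar\kappa)^j$. This is finite, so we may regroup the terms.

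A tree with levels determines a plan, by removing everything below the first node of height at least $2h$ on each path. Fix the plan and its embedding. Summing over all levels, moves and trees below a cut node $v$ restores $e_{\sigma_v}$. □

The next lemma shows that errors at cut nodes are damped, however they are correlated with one another.

**Lemma 6** *Suppose $\pi$ has a cut node. For any fixed real function $g$ of embeddings,*
$$E\Bigl[\Bigl(\sum_\phi\xi(\phi)g(\phi)\Bigr)^2\Bigr]\le\frac{C2^j}{s^2}\sum_\phi\frac{g(\phi)^2}{P(\phi)}.$$

**Proof.** Let $R(\phi,\phi')=P(\phi)P(\phi')E[\xi(\phi)\xi(\phi')]$. This is symmetric, and by (6) and independence,
$$0\le R(\phi,\phi')\le P(\phi)\prod_v\Bigl(2^{-l_v}1[i'_v=i_v]+1[l_v=0]P(i'_v)\Bigr).$$
The inequality $2xy\le x^2+y^2$ bounds the left side of the lemma by $\sum_\phi(g(\phi)/P(\phi))^2\sum_{\phi'}R(\phi,\phi')$.

Expand the product into $2^j$ terms, according to the set $V'$ of nodes that take the first summand. In a nonzero term, $V'$ contains every node of positive level. Hence $V'$ is nonempty, and the powers of two multiply to at most $s^{-2}$.

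Choose a node of $V'$ with no proper ancestor in $V'$, and let $u$ be its parent. Sum over the moves of $\phi'$ off the path from the root to $u$, starting at the leaves. Each such sum is at most $1$. The chosen node forces the walk of $\phi'$ to $u$ to end at the same item as that of $\phi$. What remains is at most a column sum of a power of $P$. So $\sum_{\phi'}R(\phi,\phi')\le C2^js^{-2}P(\phi)$. □

## 5 Running Time of the Algorithm

Fix $\omega'\in(\omega,3)$. We will choose $s\le M^{O(1)}$ at the end.

### 5.1 Discarding Large Plans.

We have $(8L+8)\bar\kappa=e^{-\Omega(w)}$. By (7), there is a $j_0=O(w^2)$ such that the plans with $j>j_0$ have total expected $W_\pi$ at most $N/M^2$.

At a node with $d>4w$ children, the first bound in (5) improves to $(\delta D)^d\le\bar\kappa^d\delta^{d/2}\le\bar\kappa^d/M^2$. So the plans containing such a node contribute at most $2N/M^2$.

Discard both kinds of plans. The expected error is $o(\epsilon)$. Only $M^{o(1)}$ plans remain, and their walks have length $O(\log M)$.

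Fix a remaining plan. Call a sequence of moves along a downward path of the plan *live* if all its multipliers $\xi$ are nonzero. Lists of live moves from every item can be prepared in time $NM^{o(1)}$. By (6), the expected number of live walks from the roots to a node of height $t$ is at most $N2^t$. This is at most $Ns^22^L$.

Suppose we are given a number in place of $e_\sigma$ for each live walk to a cut node. We can evaluate the sum defining $T_\pi$ by dynamic programming. For each live walk to a node, we compute the sum over embeddings of the subtree below that node. Each entry involves at most $D^{4w}=M^{o(1)}$ coefficients, so the expected time is $Ns^2M^{o(1)}$.

This computes $T_\pi$ exactly when there are no cut nodes. With absolute values, it computes $W_\pi$. For plans with cut nodes we have two estimators.

### 5.2 The First Estimator.

**Lemma 7** *In expected time $Ns^{\omega'}M^{o(1)}$ we can estimate $T_\pi$ with expected absolute error at most $M^{o(1)}\sqrt{N(\lambda\mu)^{wj}/s^3}$.*

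**Proof.** Draw $s$ independent copies of $X$. For a cut node $v$, let $u$ be the first node of height at least $h$ on the path to $v$. Since $h>L$, we have $u\ne v$. Split each state $\sigma$ at $v$ as $AB$, where $A$ is the walk to $u$.

Replace the two means in (C) by sample averages to obtain $\tilde x_\sigma$, taking $0$ if this is undefined. Let $\tilde e_\sigma$ be $(\tilde x_\sigma-\hat x_\sigma)/\rho$, clipped to $[-1,1]$. We regard the private coins as drawn in advance for all walks, so these estimates are independent of the multipliers.

If the two averages have relative errors $t_1,t_2$, then $\min\{1,|\tilde x_\sigma-x_\sigma|\}\le2|t_1|+2|t_2|$. The length of $\sigma$ is at most $wj$, so
$$E[(\tilde e_\sigma-e_\sigma)^2]\le\frac{64C\mu^{wj}}{\rho^2s}.$$
Use $\tilde e$ in place of $e$ in $T_\pi$. Condition on the estimates, and apply Lemma 6 to $g=K\cdot(\prod\tilde e-\prod e)$. We have $|\prod\tilde e-\prod e|\le\sum|\tilde e-e|$. By (7), the mean square error is at most
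$$\frac{C2^j}{s^2}\cdot N\bar\lambda^j\cdot j^2\cdot\frac{64C\mu^{wj}}{\rho^2s}=M^{o(1)}\frac{N(\lambda\mu)^{wj}}{s^3}.$$

It remains to compute the averages. Fix $v$. For each item $y$, let $m_y$ be the number of live first parts $A$ ending at $y$. Let $m'_y$ be the number of live second parts $B$ starting at $y$. The averages for all these pairs are the entries of two products of an $m_y\times s$ matrix with an $s\times m'_y$ matrix. Working in square blocks, they cost
$$M^{o(1)}(m_y/s+1)(m'_y/s+1)s^{\omega'}.$$
By (6), $\sum_yE[m_y]\le Ns2^L$ and $E[m'_y]\le s2^L$. The two counts use different addresses, so they are independent. Summing over $y$ and over the cut nodes gives the running time. □

### 5.3 The Second Estimator.

**Lemma 8** *In expected time $Ns^{\omega'}M^{o(1)}$ we can estimate $T_\pi$ with expected absolute error at most $M^{o(1)}\sqrt{N\kappa^{2wj}/s^{\omega'}}$.*

**Proof.** We first give an unbiased estimator of $e_\sigma$ with values in $\{-1,0,1\}$. The absolute values of the coefficients in (4) sum to less than $1$. Choose a tuple with probability $|K_\sigma(i_1,\dots,i_d)|$, and return $0$ if none is chosen. Otherwise return the sign of its coefficient times the product of $d$ independent recursive estimates.

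To make the choice efficiently, first propose $d$. Use probability $\delta$ for $d=0$, $\bar\kappa$ for $d=1$, and $(\delta D)^d$ for $d\ge2$. Then compute only the coefficients of degree $d$, and choose a tuple or reject with the appropriate conditional probabilities. Each call makes at most $1/2$ further calls on average. The total expected time is $M^{o(1)}$.

The tables used for $W_\pi$ let us draw an embedding with probability $|\xi(\phi)K(\phi)|/W_\pi$ in time $M^{o(1)}$, working from the root downward. Multiply $W_\pi$ by the sign of $\xi(\phi)K(\phi)$ and by independent estimates at the cut nodes. Given the multipliers, the result has mean $T_\pi$ and absolute value at most $W_\pi$. Average $\lceil Ns^{\omega'}\rceil$ repetitions and use (7). □

**Proof of Thm 3.** For each plan with cut nodes, use the estimator with the smaller bound. A minimum is at most a weighted geometric mean, so
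$$\min\Bigl\{\frac{(\lambda\mu)^{wj}}{s^3},\ \frac{\kappa^{2wj}}{s^{\omega'}}\Bigr\}\le s^{-\omega'-\theta(3-\omega')}.$$
Fix a small $\eta>0$. Let $s$ be the least power of two with $s^{\omega'+\theta(3-\omega')}\ge(N/\epsilon^2)^{1+\eta}$. Then $h\ge\frac13\log_2M>L$.

Output $\sum_y\hat x_y$ plus $\rho$ times the sum of the estimates of the $T_\pi$. By Lemmas 5, 7 and 8, the expected error is $o(\epsilon)+\epsilon M^{-\eta/2+o(1)}=o(\epsilon)$. The expected time is $Ns^{\omega'}M^{o(1)}$, which is $O(N(N/\epsilon^2)^\tau)$ when $\eta$ and $\omega'-\omega$ are small.

All plans may share the same copies of $X$, each drawn within distance $1/(100s)$. Stop the algorithm at $100$ times the bound on its expected time. By Markov's inequality, the total failure probability is below $1/4$. □

## 6 The Recursion for Spin Systems

### 6.1 States and Formulas.

Order the neighbors of every vertex. For an instance $I$, an undeleted vertex $v$ and spins $c,c'$, define
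$$x(I,v,c,c')=\ln\frac{a_c(I,v)}{a_{c'}(I,v)}.$$
For an undeleted neighbor $u$ of $v$, form $I_u$ by deleting $v$. Put spin $c$ on its edges before $u$, spin $c'$ on its edges after $u$, and white on $vu$. Let $q_u(\cdot)$ be as in Lemma 1 for $I_u$. Changing the edges of $v$ from $c'$ to $c$ one at a time gives
$$x(I,v,c,c')=\sum_u\bigl[\ln(1-q_u(c))-\ln(1-q_u(c'))\bigr].\tag{8}$$

The items are the vertices $v$, which are the roots, and the triples $(v,c,c')$. A walk steps from a root $v$ to some $(v,c,0)$ with $c\ne0$, deleting nothing. Each later step goes from $(v,c,c')$ to some $(u,d,d')$ with $u\sim v$, and replaces the current instance $I$ by $I_u$. The states are the walks from roots that never return to a deleted vertex. A state ending at $(v,c,c')$ with current instance $I$ has value $x(I,v,c,c')$. Values for the roots are given in Section 7.

Fix a non-root state and an undeleted neighbor $u$. Write $x_{dd'}=x(I_u,u,d,d')$, and let $p$ and $a_d$ refer to $u$ in $I_u$. By (3), the term for $u$ in (8) is an explicit function of the values $x_{d0}=\ln a_d$. We modify this function to make its gradient small. Let
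$$r=\frac{q_u(c)}{1-q_u(c)},\qquad\nu(d)=\frac{p(d)H_{vu}(c,d)}{q_u(c)},$$
and define $r',\nu'$ in the same way from $c'$. Terms with $r=0$ or $r'=0$ are omitted below. The derivative with respect to $x_{d0}$ is $F(d)-F'(d)$, where
$$F=r'\nu'+(r-r')^+p,\qquad F'=r\nu+(r'-r)^+p.$$
Both vectors have total mass $\max\{r,r'\}$. Put
$$J_u(d,d')=\frac{F(d)F'(d')}{\max\{r,r'\}},$$
with $J_u=0$ if $r=r'=0$. Now add to (8) the expression
$$\sum_{u,d,d'}\hat J_u(d,d')\,(x_{dd'}-x_{d0}+x_{d'0}),\tag{9}$$
where the $\hat J_u(d,d')$ are constants. It vanishes at the true values. If $\hat J_u=J_u$, the gradient of the resulting formula is exactly $(J_u)_u$.

The matrix $J_u$ is a Lipschitz function of $p$. So Lemma 2 lets us compute $\hat J_u$ within any fixed distance of $J_u$. This defines $\Phi_\sigma$. By (2) and Lemma 1, its denominators and the arguments of its logarithms are at least $1/2$ at the true values, and every $a_d$ lies in $[1/e,1]$. Hence (A) holds, uniformly in $z$ and in the input.

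Let $b^c(d)=b_u(d)H_{vu}(c,d)/\beta_{uv}$, which has total mass at most $1$. Give the step from $(v,c,c')$ to $(u,d,d')$ the weight
$$P_0=\frac{\beta_{uv}}\gamma\cdot\frac{b^{c'}(d)b^c(d')+(1+\alpha)b_u(d)b^c(d')+(1+\alpha)b^{c'}(d)b_u(d')}{3+2\alpha},$$
or $0$ if $\beta_{uv}=0$. For a small constant $\eta>0$, set $P=(1-\eta)P_0+\eta/(\Delta(k+1)^2)$ on these steps. Give each step from a root weight $1/k$.

The total weight from any triple at $v$ to the triples at $u$ is at most $(1-\eta)\beta_{uv}/\gamma+\eta/\Delta$. These bounds form a symmetric matrix with row sums at most $1$. Each vertex carries boundedly many items, so the powers of $P$ have bounded column sums.

### 6.2 Contraction.

Part 3 of the next lemma keeps the exponent away from $2$ as $\gamma$ approaches $1/2$. For colorings, Bencs, Berrekkal and Regts [3] showed by a different argument that the analysis of [16] can be pushed slightly past $2\Delta$.

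**Lemma 9** *At every non-root state the following hold.*

1. *$\sum_{u,d,d'}J_u(d,d')\le\alpha$.*
2. *$\sum_{u,d,d'}J_u(d,d')^2/P_0\le\alpha^2(3+2\alpha)$.*
3. *The products of the weights $J_u$ along all extensions of length three sum to at most $0.99$.*

**Proof.** Fix $u$ and write $\bar r=\bar r_{uv}$. By symmetry assume $r\ge r'$. We may assume $r>0$. Let $t=r'/r$, so that
$$J_u=rt\,\nu'\otimes\nu+r(1-t)\,p\otimes\nu.\tag{10}$$
Its mass is $r\le\bar r$, which proves part 1. Lemma 1 gives
$$r\nu(d)\le\bar r\,b^c(d)a_d,\qquad r'\nu'(d)\le\bar r\,b^{c'}(d)a_d,\qquad p(d)\le(1+\alpha)b_u(d)a_d.\tag{11}$$

For part 2, the first term of (10) has mass $rt$ and is at most $(\bar r^2/r)\,b^{c'}\otimes b^c$. The second has mass at most $\bar r$ and is at most $(1-t)\bar r(1+\alpha)\,b_u\otimes b^c$. Pair these with the first two terms of $P_0$, using $(x+y)^2/(a+b)\le x^2/a+y^2/b$. We get
$$\sum_{d,d'}\frac{J_u^2}{P_0}\le\frac{\gamma(3+2\alpha)}{\beta_{uv}}\bigl(t\bar r^2+(1-t)\bar r^2\bigr)=\alpha(3+2\alpha)\bar r.$$
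Summing over $u$ proves part 2.

For part 3, let $N_2(d,d')\le1$ be the total weight of the extensions of length two from the child $(u,d,d')$. Let $q_y(d),q_y(d')$ be the numbers in (8) for that child, where $y$ ranges over the undeleted neighbors of $u$.

Once $u$ is deleted, the total weight of one step from $y$ is at most $1-\bar r_{uy}$. Also $(1-\bar r_{uy})q/(1-q)\le q$ whenever $q/(1-q)\le\bar r_{uy}$. Therefore
$$N_2(d,d')\le\sum_y\max\{q_y(d),q_y(d')\}.$$
Put $\Sigma_d=-\sum_y\ln(1-q_y(d))$, and likewise $\Sigma_{d'}$. By (8),
$$N_2(d,d')\le\Sigma_d+\Sigma_{d'}=\ln(a_{d'}/a_d)+2\Sigma_{d'}.$$

We next bound $\Sigma_{d'}$. Taking expectations in $I_u[u\leftarrow0]$,
$$q_y(d')=\frac{E[H_{uy}(d',Y_y)\,\Pi_y\Pi'_y]}{E[\Pi_y\Pi'_y]}.$$
Here $\Pi_y$ is the product of the factors $1-H(d,\cdot)$ over the undeleted neighbors before $y$, and $\Pi'_y$ is the product of the factors $1-H(d',\cdot)$ over those after $y$. The denominator is at least $1/e$ by Lemma 1. After dropping $\Pi_y\le1$, the numerators telescope to $1-a_{d'}$. Since $q_y\le1/2$, we obtain $2\Sigma_{d'}\le4e(\ln2)(1-a_{d'})\le8\ln(1/a_{d'})$. Thus
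$$N_2(d,d')\le\ln(1/a_d)+8\ln(1/a_{d'}).$$
The same argument works with $d$ and $d'$ exchanged, as the case $r<r'$ requires.

By (11), the means of $1/a$ under $\nu$, $\nu'$ and $p$ are at most $\bar r/r$, $\bar r/r'$ and $2$. Jensen's inequality and (10) give
$$\sum_{d,d'}J_uN_2\le r\bigl[t\ln(1/t)+(1-t)\ln2+9\ln(\bar r/r)\bigr].$$
The first two terms in brackets sum to at most $\ln2+1/(2e)<0.878$. If $r\ge0.99\bar r$, the third is below $0.091$. If $r<0.99\bar r$, we use $N_2\le1$ instead. In both cases $\sum J_uN_2\le0.99\bar r$, and we sum over $u$. □

Choose $\eta$ small, and then choose $\hat J$ close enough to $J$. Lemma 9 gives (B) with constants arbitrarily close to the $\kappa$ of Theorem 2 and to $\lambda=\alpha^2(3+2\alpha)$. The step from a root affects only $C$.

### 6.3 Splitting a Walk.

Under hard constraints, deleting a vertex is not a conditioning of the Gibbs distribution. Moreover, the weight that undoes a vertex depends on which of its neighbors have also been deleted, and these may lie in the other part of the walk. We pass this information through shared random signs, in the spirit of protocols for set disjointness [10].

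**Lemma 10** *Condition (C) holds with $\mu=2e^{2\alpha}/(1-\sqrt2\gamma)^2$.*

**Proof.** Let $X$ consist of a Gibbs sample $Y$ of the whole system and independent uniform signs $\chi^1_u,\chi^2_u$ at every vertex. Lemma 2 supplies the sampler.

Let $\sigma=AB$ have length $\ell$. Its value is the logarithm of a ratio of two partition functions, obtained by deleting its last vertex with spin $c$ or with spin $c'$. Let $I$ be either of these two instances. We construct $f$ and $g$ with $E[fg]=Z(I)/Z(z)$, using the same $f$ for both.

The deleted set $S$ of $I$ has $\ell$ vertices. It is the disjoint union of $S_1$, deleted by the steps of $A$, and $S_2$, consisting of the vertices deleted by the steps of $B$ and the last vertex. Each part of the walk determines its own set, the order of that set, and the spins $s_{vu}$ at its vertices. Let $S_{<v}$ be the vertices deleted before $v$, and put
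$$D_v=\sum_db_v(d)\prod_{u\sim v,\ u\notin S_{<v}}\bigl(1-H_{vu}(d,Y_u)\bigr).$$
Then
$$\frac{Z(I)}{Z(z)}=E\Bigl[\prod_{v\in S}\Bigl(\frac1{D_v}\prod_{u\sim v,\ u\notin S}\bigl(1-H_{vu}(s_{vu},Y_u)\bigr)\Bigr)\Bigr].\tag{12}$$
To see this, sum out the spins of $S$ in order of deletion. When $v$ is reached, no remaining factor inside the expectation depends on $Y_v$. The remaining Gibbs factors involving $v$ sum to $D_v$.

Fix $Y$. We write each factor in (12) as the mean of a weighted random *test*, that is, a conjunction of membership conditions.

A factor that equals $1-H$ when $u\notin S$, and $1$ otherwise, is the mean of the test that requires $u\in S$ with probability $H$ and otherwise requires nothing. Next,
$$1-D_v=\sum_{d,u}b_v(d)H_{vu}(d,Y_u)\,1[u\notin S_{<v}]\prod_{u'\text{ before }u,\ u'\notin S_{<v}}\bigl(1-H_{vu'}(d,Y_{u'})\bigr),$$
where $u,u'$ are neighbors of $v$. The coefficients $b_v(d)H_{vu}(d,Y_u)$ sum to at most $\gamma$. So $1-D_v$ is $\gamma$ times the mean of a random test that is either false or has just one negative condition.

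Now use $1/D_v=\sum_{t\ge0}(1-D_v)^t$. Put $\zeta=\sqrt2\gamma<1$. Draw $t$ with probability $(1-\zeta)\zeta^t$, and take the conjunction of $t$ independent such tests with weight $(\gamma/\zeta)^t/(1-\zeta)$. This has mean $1/D_v$, and
$$E[2^t\cdot\text{weight}^2]=(1-\zeta)^{-2}.\tag{13}$$

Each part $m\in\{1,2\}$ draws these tests independently for its own vertices. It can decide every condition except for membership in the other set $S_{3-m}$. It thus obtains a weight $V_m$ and disjoint sets $R_m^+,R_m^-$ such that its share of (12) is the mean of
$$V_m\cdot1[R_m^+\subseteq S_{3-m}]\cdot1[R_m^-\cap S_{3-m}=\emptyset].$$
We take $V_m=0$ if a decided condition fails or the conditions contradict each other. Part $m$ outputs
$$V_m\prod_{u\in S_m}(1+\chi_u^m)\prod_{u\in R_m^+}\chi_u^{3-m}\prod_{u\in R_m^-}(1-\chi_u^{3-m}).$$
These outputs are $f$ and $g$. On walks that cannot be part of a state we output $0$.

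For a uniform sign $\chi$, the means of $\chi$ and $1-\chi$ are $0$ and $1$. After multiplication by $1+\chi$ they are $1$ and $0$. Averaging $fg$ over the signs therefore evaluates both tests, and $E[fg]=Z(I)/Z(z)$.

Since $E[(1\pm\chi)^2]=2$ and $(1+\chi)(1-\chi)=0$, equation (13) gives $E[(fg)^2]\le2^\ell(1-\zeta)^{-2\ell}$. By (2) and Lemma 1, $Z(I)/Z(z)\ge e^{-\alpha\ell}$. Hence $E[(fg)^2]\le\mu^\ell E[fg]^2$. □

## 7 Counting Colorings and General Spin Systems

We now let $z$ vary, and write $b_v$ for the original distribution. Put $\bar a_v=\sum_{c\ne0}b_v(c)a_c$, with $a_c$ taken at $v$ in the instance with nothing deleted. Differentiating the distribution at one vertex at a time gives
$$\frac{Z'(z)}{Z(z)}=\sum_vx_v(z),\qquad x_v(z)=\frac{\bar a_v-1}{1-z+z\bar a_v}.$$
We take $x_v$ as the value of the root $v$. It is a function of the values $\ln a_c$ of its children. The denominator is at least $1-\gamma$, so (A) holds at the roots as well.

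The next argument, from contraction to analyticity, follows [19, 16].

**Lemma 11** *There is a constant $r_1>0$ such that $Z'/Z$ is holomorphic and $O(n)$ within distance $r_1$ of $[0,1]$.*

**Proof.** Fix $z_0\in[0,1]$ and use the formulas built for $z_0$. They remain valid as $z$ varies, because (9) vanishes for any choice of the constants $\hat J$. They are jointly holomorphic and bounded in $z$ and the values, on a polydisc of constant radius.

By Lemma 3 and Cauchy's estimates, after decreasing $r_0$ each $\ell_0$-fold formula satisfies
$$|\Psi_\sigma(z,x)-x_\sigma(z_0)|\le\tfrac12\|x-x(z_0)\|_\infty+C'|z-z_0|$$
on the polydisc of radius $r_0$, for a constant $C'\ge1$. Let $r_1=r_0/(2C')$. By induction from the longest states, every $x_\sigma$ extends holomorphically to $|z-z_0|<r_1$ and stays within $r_0$ of $x_\sigma(z_0)$. The sum over the roots agrees with the rational function $Z'/Z$ near $z_0$, and hence on the whole disc. □

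**Proof of Thm 2.** We have $\ln Z=\int_0^1\sum_vx_v(z)\,dz$. For a function that is holomorphic and bounded by $K$ on a fixed neighborhood of $[0,1]$, Gauss–Legendre quadrature with $m$ nodes has error $O(Ke^{-\Omega(m)})$ [22, Chapter 19]. Its weights are positive and sum to $1$. By Lemma 11, $O(\log(n/\epsilon))$ nodes give error at most $\epsilon/4$.

At each node, Section 6 verifies (A), (B) and (C) with $N=O(n)$. The contraction constant is arbitrarily close to $\kappa$, and $\lambda\mu$ is arbitrarily close to $\Lambda$. Decrease $\theta$ slightly while preserving (1). Since $\kappa<1$, the inequality $\kappa^{2(1-\theta)}\Lambda^\theta\le1$ becomes strict, and so Theorem 3 applies.

Estimate the integrand at each node within $\epsilon/4$, taking medians to make the total failure probability at most $1/4$. The slack in (1) absorbs the logarithmic factors. This gives $\ln Z$ within $\epsilon/2$, and so $Z$ within a factor $1\pm\epsilon$.

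It remains to evaluate the exponents, using $\omega<2.372$.

- For every $\gamma<1/2$ we have $\kappa\le0.99^{1/3}$ and $\Lambda<862$. So $\theta=0.00099$ is allowed, and the right side of (1) is below $0.9998$.
- For $\gamma=1/3$ we have $\kappa=1/2$ and $\Lambda<19.5$. So $\theta=0.318$ is allowed, and the right side of (1) is below $0.923$.
- For $\gamma=2/11$ we have $\Lambda<0.97$. So $\theta=1$ is allowed, and the right side of (1) is $\omega/3$. □

**Proof of Thm 1.** The number of colorings is $k^nZ$ for a system of load at most $\Delta/k$. The conditions $k>2\Delta$, $k\ge3\Delta$ and $k\ge5.5\Delta$ give the three cases of Theorem 2. □
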